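# Partial Recovery of Ising Trees under Unknown Correlated and Time-Varying Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a zero-field Ising tree from samples corrupted by bit flips whose joint law is unknown. Katiyar et al. (2020) and Tandon et al. (2021) treated flips that are independent across nodes and have the same rates in every sample. We remove both assumptions. The noise need only be independent of the signal and across samples, and flip all nodes of any given set $S$ with probability at most $q^{|S|}$, where $q<1/2$ is arbitrary. Pairwise correlations then fail to determine even the middle of a long chain. Nevertheless, we recover every split of the tree that has at least a constant number of nodes on each side, in polynomial time and from $O(\log d)$ samples, where $d$ is the number of nodes. For fixed $q$, this constant has the optimal order $\log\frac1{1-\rho_{\max}}$ as the largest edge correlation $\rho_{\max}$ tends to one. When each observed bit has its own arbitrary flip rate, we give an explicit linear-programming test whose threshold also has the optimal leading constant for small $q$.

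## 1. Introduction

Trees are among the few graphical models whose structure can be read from pairwise statistics (Chow & Liu, 1968). Measurement errors distort these statistics. If each node is flipped independently at its own unknown rate, the tree can still be found up to exchanges of leaves with their neighbors (Katiyar et al., 2020). Tandon et al. (2021) improved the sample bounds for this task and introduced Symmetrized Geometric Averaging (SGA), a test based on ratios of correlations among four nodes.

These methods work because the noise contributes one factor per node, and the factors cancel in a ratio. The applications proposed by Tandon et al. show how fragile this is. Sensors share sources of interference, and their reliability drifts. An opponent who tampers with measurements can attack different features of different subjects. In both cases the noise contributes a separate unknown factor to every moment, so the ratios no longer cancel it.

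We show that most of the tree structure is nevertheless recoverable.

- First, we identify what is lost. Noise can imitate an edge that cuts off about $\log\frac1{1-\rho_{\max}}$ nodes. It can also hide an arbitrarily central edge from all moments up to a comparable order (Theorem 1).
- Second, and mainly, we prove that this is the entire loss, up to a constant factor in the number of nodes cut off. All other splits can be recovered from $O(\log d)$ samples in polynomial time, for every $q<1/2$ (Theorem 2).
- Finally, for arbitrarily varying flip rates we give a higher-order version of SGA with explicit guarantees (Theorems 3 and 4).

### 1.1. Related Work

Independent noise of unknown strength has also been studied for more general tree models (Casanellas et al., 2021) and for Gaussian graphs (Zahin et al., 2022). Goel et al. (2019) handle general Ising models when the flip rates are known. Bresler et al. (2013) and Nikolakakis et al. (2019) allow broader noise, provided that it preserves the statistical gaps used by their noiseless algorithms. Our noise can erase those gaps.

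In phylogenetics, Matsen & Steel (2007) showed that a mixture on one four-leaf tree can imitate another tree. Mossel & Roch (2013) showed that large trees are identifiable when each sample has one unknown rate multiplier. Here each sample has an unknown noise law on the whole cube.

Several ingredients have precedents. We use the Fourier description of tree models of Hendy & Penny (1993). Cancelling an unknown factor by cross-multiplication is familiar from blind channel identification (Xu et al., 1995). Local splits are extended through a proximity graph as in Daskalakis et al. (2011). Our noise condition is known as *local stochastic noise* in fault-tolerant computation (Gottesman, 2014).

## 2. Preliminaries and Problem Statement

Write $[d]=\{1,\dots,d\}$, $x_S=\prod_{i\in S}x_i$ and $\chi_A(S)=(-1)^{|A\cap S|}$. A set is *even* or *odd* according to its size, and $Sa$ means $S\cup\{a\}$. All proofs are in the appendices.

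### 2.1. System Model

Let $X^{(1)},\dots,X^{(n)}\in\{\pm1\}^d$ be independent samples of an Ising model on a tree $T$ with vertex set $[d]$. We observe $Y^{(t)}_i=X^{(t)}_iN^{(t)}_i$. The noise vectors $N^{(t)}$ are independent of each other and of the clean samples. Their laws are unknown and may change with $t$.

- **P1 (Zero field).** Each $X_i$ is uniform.
- **P2 (Bounded correlation).** Each edge satisfies $0<\rho_{\min}\le|\rho_e|\le\rho_{\max}<1$.
- **P3 (Locally stochastic noise).** For some $0<q<1/2$, we have $\Pr(N_i^{(t)}=-1\text{ for all }i\in S)\le q^{|S|}$ for all $S$ and $t$.

P3 holds, for example, if each flip has conditional probability at most $q$ given the noise at the preceding nodes. We put
$$\theta=1-2q,\qquad J=\operatorname{atanh}\rho_{\max},\qquad f=-\log\rho_{\max},\qquad \ell_e=-\log|\rho_e|\ge f.$$
Thus $J$ bounds the Ising couplings, and $\tanh(f/2)=e^{-2J}$. We call $\ell_e$ the *length* of $e$.

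The following special case of P3 is the analogue of an arbitrarily varying channel (Blackwell et al., 1960).

- **P3′ (Arbitrarily varying rates).** For each $t$, a vector $\lambda\in[\theta,1]^d$ is drawn from an arbitrary law. Given $\lambda$, the bits $N^{(t)}_i$ are independent with means $\lambda_i$.

In particular, P3′ allows each of the $nd$ observed bits its own flip rate in $[0,q]$.

Let $A_e$ be one side of an edge $e$, and let $\rho_{ij}=\mathbb E X_iX_j$. The products $X_iX_j$ over the edges $ij$ are independent. Hence $\varphi_T(S)=\mathbb E X_S$ vanishes for odd $S$, while for even $S$,
$$\varphi_T(S)=\prod_{e:\,\chi_{A_e}(S)=-1}\rho_e,\qquad \log|\varphi_T(S)|=\frac12\sum_e\ell_e\big(\chi_{A_e}(S)-1\big).\tag{1}$$

The average of the $n$ noise laws also satisfies P3 (respectively P3′). Let $F(S)=\mathbb E N_S$ be its moment function. The empirical moment $\hat m(S)=\frac1n\sum_tY_S^{(t)}$ has mean
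$$m(S)=\varphi_T(S)F(S).$$
By Hoeffding's inequality, all moments of order at most $r$ are within $\varepsilon$ of their means, with probability at least $1-\tau$, once
$$n\ge 2\varepsilon^{-2}\log(2d^r/\tau).\tag{2}$$

### 2.2. Equivalent Tree Structures

Deleting an edge divides the nodes into a *split* $A|B$, whose *size* is $\min(|A|,|B|)$. Let $[T]_k$ be the class of trees that have the same splits of size at least $k$ as $T$.

Knowing $[T]_k$ means knowing $T$ after each pendant subtree with fewer than $k$ nodes is merged into its point of attachment. For a chain, it fixes the order of all but the $k$ nodes at either end. The class $[T]_2$ is the equivalence class of Katiyar et al. (2020).

### 2.3. Problem Statement

An estimator *recovers $T$ at scale $k$* if it outputs only splits of $T$, including all those of size at least $k$. It may use $\rho_{\min}$, $\rho_{\max}$ and $q$. We ask two questions.

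(a) What is the *resolution* $k^*$? This is the least $k$ such that the law of a noisy sample determines $[T]_k$, for all $d$ and $\rho_{\min}$.

(b) How many samples, and how much time, does recovery at a comparable scale require?

## 3. Impossibility Results

Let $d>2h$. Let $T$ be the chain $1-2-\cdots-d$, and obtain $T'$ by exchanging nodes $h$ and $h+1$. In both trees, give the edge $\{h,h+1\}$ correlation $\rho_{\max}$ and all other edges correlation $\rho_{\min}$. Then $[T]_h\ne[T']_h$.

**Theorem 1 (Limits of Recovery).** *In each of the following cases, $T$ and $T'$ can be given noise laws that satisfy P3′ and have the stated property.*

*(a) If $h\le J/\operatorname{atanh}\sqrt\theta$, the two noisy laws are identical.*

*For (b) and (c), let $r<h$ be odd, with $(11/q)^{r+1}\le e^{2J}$.*

*(b) Every $r$ coordinates have the same joint law in the two models.*

*(c) Distinguishing the models with error at most $1/3$ requires $n\ge\frac13(2\rho_{\min})^{-(r+1)/2}$.*

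Part (a) shows that the class $[T]_2$ is no longer identifiable in general. In parts (b) and (c), $h$ may be arbitrarily large. In particular, the limiting correlations used by Chow–Liu and SGA need not determine the central split of a chain.

For fixed $k$, we also need $n=\Omega(\log d)$. Indeed, chains alone give $e^{\Omega(d\log d)}$ classes, whereas the data contain $nd$ bits.

There is a computational limit as well. A *statistical query* of tolerance $\delta$ returns the mean of a function $\{\pm1\}^d\to[-1,1]$ to within $\delta$.

**Proposition 1 (Query Lower Bound).** *Fix $q$ and $C\ge1$. There is $c>0$ such that, for every sufficiently large fixed $J$, recovery at scale $\lceil CJ\rceil$ under P3′ requires $\Omega(\delta^2d^{cJ})$ statistical queries of tolerance $\delta$ as $d\to\infty$.*

## 4. Sufficiency Result for Locally Stochastic Noise

**Theorem 2 (Recovery under Correlated Noise).** *For every $q<1/2$ there is a constant $C_q$ such that the following holds with $K=\lceil C_q(1+J)\rceil$. Under P1–P3, an algorithm recovers $T$ at scale $K$ with probability at least $1-\tau$ whenever*
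$$n\ge(2/\rho_{\min})^{K}\log(d/\tau).$$
*For fixed $\rho_{\min},\rho_{\max},q$, its running time is $O(nd^K)$.*

No degree bound is assumed, and the algorithm uses the data only through moments. For fixed $q$ and large $J$, Section 3 shows that the scale, the order of the moments and the exponent of $1/\rho_{\min}$ are all optimal up to constant factors. So is the exponent of $d$, among statistical query algorithms.

The idea is as follows. By (1), an edge with side $A$ affects $m(S)$ through the parity of $|S\cap A|$. Suppose two models explain the same data. We cross-multiply their moment equations so that the tree factors cancel, except for a parity factor coming from the disputed edge. What remains says that one product of noise vectors differs from another by an occasional flip of one whole side. This is impossible for large sides, because such products almost never reverse a majority.

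The algorithm uses two graphs $G_0,G_1$ on $[d]$ and a test on quartets $aa'|bb'$. For some $\gamma,\gamma'>0$ and some $s\ge2$, these must satisfy two requirements.

- **R1.** $G_0$ contains every edge of $T$, and only pairs with $|\rho_{ij}|\ge\gamma$. $G_1$ contains every pair with $|\rho_{ij}|\ge\gamma^2$, and only pairs with $|\rho_{ij}|\ge\gamma'$.
- **R2.** The test accepts $aa'|bb'$ only if some edge of $T$ separates $\{a,a'\}$ from $\{b,b'\}$. It does accept if $ab$ is an edge whose split has size at least $s$, and $a',b'$ are $G_1$-neighbors of $a$ lying on the sides of $a$ and $b$, respectively.

**Algorithm 1: FIND_SPLITS.** For each edge $ab$ of $G_0$:

1. Let $W$ consist of $a$ and its $G_1$-neighbors.
2. List the pairs $(a',b')$ of distinct nodes of $W\setminus\{a,b\}$ for which $aa'|bb'$ is accepted.
3. Continue only if this list is $A'\times B'$ for a partition of $W\setminus\{a,b\}$ into nonempty sets $A',B'$.
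4. In a copy of $G_0$, delete the edges inside $W$. Let $A$ be the set of nodes still connected to $A'\cup\{a\}$, and output $A|A^c$.

**Proposition 2.** *Under R1 and R2, Algorithm 1 recovers $T$ at scale $s$.*

Appendix D constructs the graphs and the test under P3.

## 5. Shifted Symmetrized Geometric Averaging

Under P3′ the argument becomes explicit. For a quartet $aa'|bb'$, let
$$\mathcal Q_+=\{\emptyset,\,aa',\,bb',\,aa'bb'\},\qquad \mathcal Q_-=\{ab,\,ab',\,a'b,\,a'b'\}.$$
For an even set $S$ disjoint from the quartet, define
$$\Gamma(S)=\frac{\prod_{Q\in\mathcal Q_+}|m(S\cup Q)|}{\prod_{Q\in\mathcal Q_-}|m(S\cup Q)|}.$$
If the noise is independent with fixed rates and $T$ separates $aa'$ from $bb'$, then $\Gamma(\emptyset)^{-1/2}$ is the population value of the SGA statistic. Varying noise can falsify this single number. It cannot reproduce the alternation of $\Gamma(S)$ as the shift $S$ changes.

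Let $\ell_T(A)$ be the length of the edge with split $A|A^c$, or zero if there is no such edge. Put $\omega=(1-\theta^4)/(1+\theta^4)$.

**Theorem 3 (Identifiability of Edge Lengths).** *Suppose two models satisfying P1, P2 and P3′, on trees $T$ and $T'$, have the same noisy law. Then every bipartition $A|A^c$ of size $s\ge3$ satisfies*
$$\tanh|\ell_T(A)-\ell_{T'}(A)|\le\omega^{s-2}.$$

**Corollary 1 (Resolution).** *Under P3, $k^*=\Theta_q(1+J)$. Under P3′,*
$$\frac{J}{\operatorname{atanh}\sqrt\theta}<k^*\le\frac{J}{\operatorname{atanh}\theta^4}+3.$$

If $q\to0$ and $J/\log(1/q)\to\infty$, both displayed bounds are asymptotic to $\log\frac1{1-\rho_{\max}}\big/\log\frac1q$.

To describe the test, let $\mathcal C(x)$ be the set of nonzero nonnegative combinations of the functions $S\mapsto\lambda_S$ with all $\lambda_i\in[x,1]$. Since $\lambda_S$ is multi-affine, the choices $\lambda_i\in\{x,1\}$ suffice. Set
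$$k=\Big\lfloor\frac J{\operatorname{atanh}\theta^4}\Big\rfloor+1,\quad \gamma_0=\theta^2\rho_{\min},\quad \gamma_1=\frac{\theta^2\gamma_0^2}{16},\quad \gamma_2=\frac{\theta^{2k+4}\rho_{\min}^{2k+3}\gamma_1^2}{16}.$$
For $j=0,1$, let $G_j$ consist of the pairs with $|\hat m|\ge\gamma_j/2$.

**Algorithm 2: SHIFTED_SGA.** Search over disjoint $k$-sets $L,R$ that avoid the quartet and consist of nodes $i$ with $|\hat m(\{a,i\})|\ge\gamma_2/2$. Accept $aa'|bb'$ if some choice satisfies both conditions below.

1. For all even $S\subseteq L\cup R$, each empirical moment in $\hat\Gamma(S)$ has magnitude at least $\gamma_2/2$.
2. There are $U_+,U_-\in\mathcal C(\theta^4)$ such that, for all these $S$,
$$\hat\Gamma(S)U_-(S)\ \begin{cases}\ge\rho_{\max}^{-3}\,U_+(S)&\text{if }\chi_L(S)=1,\\ \le\rho_{\max}^{3}\,U_+(S)&\text{if }\chi_L(S)=-1.\end{cases}$$

With the normalization $U_-(\emptyset)=1$, the second condition is a linear program in $2\cdot4^k$ variables.

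**Theorem 4 (Explicit Sample Complexity Bound).** *Assume P1, P2 and P3′, and let $\varepsilon=(1-\rho_{\max})\gamma_2/32$. Algorithms 1 and 2 recover $T$ at scale $k+2$ with probability at least $1-\tau$ if*
$$n\ge2\varepsilon^{-2}\log(2d^{2k+4}/\tau).$$
*For fixed parameters the running time is $O(nd^{2k+4})$. For trees of bounded degree it is $O(nd^2)$, on the same event.*

## 6. Discussion and Future Work

Independence of the noise across nodes is needed only to resolve small pendant subtrees. Several questions remain open. We have not determined the leading constant of $k^*$ for fixed $q$. The constant $C_q$ obtained from our proof is large, and we make no claim of practical efficiency. The proofs use the global sign symmetry of the model, so external fields and graphs with cycles call for further ideas.

## Appendix A. Proof of Theorem 1

Put $p=(1-\rho_{\max})/2$, so that $(1-p)/p=e^{2J}$. Let $A=[h]$ and $A'=[h-1]\cup\{h+1\}$. The other splits of the two chains coincide, so for a common factor $\varphi_0$,
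$$\varphi_T=\varphi_0\,(1-p+p\chi_A),\qquad \varphi_{T'}=\varphi_0\,(1-p+p\chi_{A'}).$$

Under the *base law*, the $\lambda_i$ are independent, equal to $1$ with probability $\sqrt\theta/(1+\sqrt\theta)$ and to $\theta$ otherwise. Define $w(\theta)=-w(1)=(1+\sqrt\theta)/(1-\sqrt\theta)$ and $w_i=w(\lambda_i)$. Then
$$\mathbb E\lambda_i=\sqrt\theta,\quad \mathbb Ew_i=1,\quad \mathbb E[w_i\lambda_i]=-\sqrt\theta,\quad |w|=e^{2\operatorname{atanh}\sqrt\theta}\le 2/q.$$
Consequently $\mathbb E[w_U\lambda_S]=\theta^{|S|/2}\chi_U(S)$.

Suppose that $\psi=\sum_Uc_U\chi_U$ satisfies
$$\psi(\emptyset)=1,\qquad \sum_U|c_U|\,|w|^{|U|}\le e^{2J}.\tag{3}$$
Then $1-p+p\sum_Uc_Uw_U$ is a probability density with respect to the base law. It defines P3′ noise with moments
$$F_\psi(S)=\theta^{|S|/2}\big(1-p+p\psi(S)\big).$$

**(a)** Both $\chi_A$ and $\chi_{A'}$ satisfy (3). Give $T$ the noise $F_{\chi_{A'}}$ and $T'$ the noise $F_{\chi_A}$. All noisy moments then agree.

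**(b)** Modify the base law so that the nodes of $[h-1]$ share one value $\Lambda$. Take $\Lambda$ uniform on the equally spaced points $\theta=x_0<\dots<x_r=1$.

Let $P_0,\dots,P_r$ be the Lagrange basis polynomials for these points, and set $v(x_i)=\sum_jP_i(-x_j)$. Interpolation gives $\mathbb E[v(\Lambda)\Lambda^j]=(-1)^j\mathbb E\Lambda^j$ for $0\le j\le r$. The spacing is $2q/r$, so
$$|P_i(-x_j)|\le\frac{(r/q)^r}{i!\,(r-i)!}\le(2e/q)^r,\qquad |v|\,|w|\le(11/q)^{r+1}\le e^{2J}.$$

We may therefore use the density $1-p+pv(\Lambda)w_{h+1}$ for $T$ and the density $1-p+pv(\Lambda)w_h$ for $T'$. For $|S|\le r$, these multiply the base moments by $1-p+p\chi_{A'}(S)$ and $1-p+p\chi_A(S)$, respectively. The noisy moments agree up to order $r$.

**(c)** Put $s_j=\chi_{[j]}(S)$ and $M=\operatorname{Maj}(s_{h-r},\dots,s_{h-1})$. Majority is an odd function. Hence $M\chi_A$ depends only on $S\cap\{h-r+1,\dots,h\}$, and $M\chi_{A'}$ likewise depends on only $r$ nodes. By Parseval and Cauchy–Schwarz, each has $\sum_U|c_U|\le2^{r/2}$, so both satisfy (3).

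Give $T$ the noise $F_{M\chi_{A'}}$ and $T'$ the noise $F_{M\chi_A}$. The difference of the noisy moments is
$$\varphi_0(S)\,\theta^{|S|/2}\,p(1-p)(\chi_A-\chi_{A'})(1-M).$$
This is the moment function of a probability law, multiplied by
$$D=p(1-p)(\chi_A-\chi_{A'})(1-M)\prod_{j=h-r}^{h-1}\rho_{\min}^{(1-s_j)/2}.$$

The function $D$ vanishes unless $M=-1$, so $|D|\le\rho_{\min}^{(r+1)/2}$. Since $\chi_{A'}=s_{h-1}s_hs_{h+1}$, it is a function of the $r+2$ characters $s_{h-r},\dots,s_{h+1}$. Its Fourier coefficients therefore have absolute sum at most $2^{(r+2)/2}\rho_{\min}^{(r+1)/2}$.

Multiplying a moment function by a character translates the underlying law. The total variation distance for one sample is thus at most $(2\rho_{\min})^{(r+1)/2}$. For $n$ samples it is at most $n$ times this, and error at most $1/3$ requires distance at least $1/3$. ∎

## Appendix B. Proof of Proposition 1

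Let $K=\lceil CJ\rceil$, $r=\lfloor cJ\rfloor$ and $M=(3eK/(qr))^r$. For small $c$ and large $J$, we have $5M/q\le e^{2J}$.

The reference model is a star with center $1$. The edge $\{1,2\}$ has correlation $\rho_{\max}$, and the other edges have $\rho_{\min}$. Node $1$ is noiseless, and the other nodes follow the base law of Appendix A. The variables $Z_i=Y_1Y_i$, $i\ge2$, are then independent.

For a $K$-set $U\subseteq\{3,\dots,d\}$, reattach the leaves in $U$ to node $2$. Put
$$v=\sum_{V\subseteq U,\ |V|\le r}\ \prod_{i\in V}(w_i-1).$$
Then $|v|\le M$, and $\mathbb E[v\lambda_S]=\mathbb E[w_U\lambda_S]$ whenever $|S\cap U|\le r$. Reweight the base law by the probability density
$$\frac{(1-p)^2+p(1-p)w_2(1-v)-p^2v}{1-2p},$$
which is nonnegative because $5M/q\le e^{2J}$. For $|S\cap U|\le r$, it multiplies the noise moments by $(1-p+p\chi_{\{2\}})/(1-p+p\chi_{U\cup\{2\}})$. This exactly cancels the change of tree.

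The likelihood ratio $\mathcal L_U$ against the reference depends only on $Z_2$ and $(Z_i)_{i\in U}$, and is bounded independently of $d$. Its conditional mean given $Z_2$ and any $r$ of the other $Z_i$ is $1$. Thus $\mathcal L_U-1$ and $\mathcal L_{U'}-1$ are orthogonal when $|U\cap U'|\le r$. Greedy selection gives $\Omega(d^{r+1})$ sets with such pairwise intersections.

We finish with the standard argument (Blum et al., 1994). By Bessel's inequality, the reference answer to a query is valid for all but $O(\delta^{-2})$ of these models. Recovery identifies $U$, so it needs $\Omega(\delta^2d^{r+1})$ queries. ∎

## Appendix C. Proof of Proposition 2

The *projection* of a node on a path is the nearest vertex of that path.

**Lemma 1.** *Let $A\ni a$ and $B\ni b$ be disjoint node sets in a tree, each of size at least two. There are $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$ such that every edge separating $\{a,a'\}$ from $\{b,b'\}$ separates $A$ from $B$.*

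*Proof.* Any such edge lies on the path from $a$ to $b$. Choose $a'$ with projection closest to $b$, and $b'$ with projection closest to $a$. ∎

Suppose the pair $ab$ reaches Step 4. By Lemma 1 and R2, some edge $e$ on the path from $a$ to $b$ separates $A'\cup\{a\}$ from $B'\cup\{b\}$.

If a pair $ij\in G_0$ is separated by $e$, then the $i$–$j$ and $a$–$b$ paths meet. Hence $|\rho_{ai}|,|\rho_{aj}|\ge\gamma^2$, so $i,j\in W$ and the pair is deleted. Since $G_0$ is connected, every node still reaches $W$ after the deletions, and it does so without crossing $e$. The output is therefore the split of $e$.

Conversely, let $ab$ be an edge whose split has size at least $s$. The set $W$ contains all nodes within two edges of $a$, so $W\setminus\{a,b\}$ meets both sides. By R2, the accepted pairs are exactly those with $a'$ on the side of $a$ and $b'$ on the side of $b$. Step 4 is reached, and it outputs the split of $ab$. ∎

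## Appendix D. Proof of Theorem 2

Implicit constants in this appendix depend only on $q$. The symbol $k$ is local to it.

### D.1. Products of Noise Vectors Preserve Majorities

**Lemma 2.** *There are $C,c>0$ with the following property. If $Z$ is the coordinatewise product of at most four independent vectors satisfying P3, and $|U|=k$, then*
$$\Pr\Big(\sum_{i\in U}Z_i\le0\Big)\le\beta_k:=Ce^{-ck}.$$

*Proof.* Let $N$ satisfy P3 and let $\mathcal E$ be an event of positive probability. Let $V$ be the set of nodes with $\mathbb E[N_i\mid\mathcal E]<\theta/2$, and let $B$ count the flips in $V$. Expanding the product, as in Panconesi & Srinivasan (1997), gives $\mathbb Ee^{xB}\le(1+q(e^x-1))^{|V|}$ for $x>0$. By Jensen's inequality,
$$e^{x(q+\theta/4)|V|}\le \mathbb E[e^{xB}\mid\mathcal E]\le e^{q(e^x-1)|V|}/\Pr(\mathcal E).$$
A small fixed $x$ yields
$$|V|\le C_1\log(1/\Pr(\mathcal E)).\tag{4}$$

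Pad with all-ones vectors so that $Z$ has four factors. Put $\mu=(\theta/2)^4$ and $h=\lfloor\mu k/(32C_1)\rfloor$. Draw $i_1,\dots,i_h$ independently and uniformly from $U$, and reveal the four factors at these nodes in order. Given the history, the factors remain independent, each conditioned on its own revealed values.

Call a history *typical* if each of these four conditioning events has probability at least $e^{-2h}$. The final history is atypical with probability at most $4\cdot2^he^{-2h}\le4e^{-h}$. If it is typical, so are all earlier histories.

On a typical history, (4) shows that all but $8C_1h$ nodes $i$ have $\mathbb E[Z_i\mid\text{history}]\ge\mu$. The next sampled value thus has conditional mean at least $\mu-16C_1h/k\ge\mu/2$. The Azuma–Hoeffding inequality gives
$$\Pr\Big(\sum_jZ_{i_j}\le\mu h/4\Big)\le4e^{-h}+e^{-\mu^2h/32}.$$
On the other hand, given any $Z$ with $\sum_{i\in U}Z_i\le0$, the sampled sum exceeds $\mu h/4$ with probability at most $e^{-\mu^2h/32}$. Adding the two bounds proves the lemma. ∎

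A *noise product* is a function $H(S)=\prod_jF_j(S\cup Q_j)$ with at most four factors. Here the $F_j$ are moment functions of P3 laws, the sets $Q_j$ are fixed, and $S$ avoids them. Taking independent noise vectors, we can write $H(S)=\mathbb E[\sigma Z_S]$ for a random sign $\sigma$.

For odd $U$, the expansion $\operatorname{Maj}_U(z)=\sum_Sc_Sz_S$ involves only odd $S\subseteq U$, and $\sum_S|c_S|\le2^{|U|/2}$. Lemma 2 gives
$$\Big|\sum_Sc_SH(S)-H(\emptyset)\Big|\le2\beta_{|U|}.\tag{5}$$

Fix an odd $k_0$ with $2\beta_{k_0}\le\theta^4/2$, and put $\eta=\theta^42^{-k_0/2-1}$. If all the $Q_j$ are singletons, then $H(\emptyset)\ge\theta^4$. In that case (5) shows that
$$\text{every $k_0$-set avoiding the $Q_j$ contains an odd $S$ with }|H(S)|\ge\eta.\tag{6}$$

Choose an odd $k=O(1+J)$ with $5\beta_k/\eta^2<\tanh(f/4)$. Put
$$\xi=2^{-k}\beta_k/3,\qquad s=5k+4k_0+1.$$

**Lemma 3.** *Let $L,R$ be disjoint $k$-sets, and let $H_1,H_2$ be noise products on $L\cup R$ with $|H_j(\emptyset)|\ge\eta^2$. Suppose there are constants $\kappa\neq0$ and $\delta$ such that, on all $S\subseteq L\cup R$ of one fixed parity,*
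$$\tilde H_1(S)=\kappa e^{\delta\chi_L(S)}\tilde H_2(S),\qquad |\tilde H_j(S)-H_j(S)|\le3\xi.$$
*Then $|\delta|<f/2$.*

*Proof.* For odd parity, use the test functions $\operatorname{Maj}_R$ and $\operatorname{Maj}_L$. For even parity, use $1$ and $\operatorname{Maj}_L\operatorname{Maj}_R$. In each case the first function has Fourier support in $\{\chi_L=1\}$ and the second in $\{\chi_L=-1\}$.

Summing $\tilde H_j$ against the coefficients of either function gives $H_j(\emptyset)$ up to an error of at most $4\beta_k+2^k\cdot3\xi=5\beta_k$. Sum the identity against each function and divide the two resulting equations. This gives $|\delta|\le2\operatorname{atanh}(5\beta_k/\eta^2)<f/2$. ∎

### D.2. Two Explanations Share Their Large Splits

**Lemma 4.** *Let $T,T'$ be trees satisfying P1 and P2 whose vertex sets contain $W$. Let $F,F'$ be moment functions of P3 laws on $W$, and suppose that*
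$$\tilde F:=F'\varphi_{T'}/\varphi_T$$
*is within $\xi$ of $F$ on all even subsets of $W$. Suppose an edge $ab$ of $T$, with $a,b\in W$, divides $W$ into sets $A\ni a$ and $B\ni b$ of size at least $s$. Then an edge of $T'$ separates $A$ from $B$.*

*Proof.* Fix any distinct $u,v\in W$, and consider the path from $u$ to $v$ in each tree. For an edge $e$ on such a path, let $A_e$ be the side containing $u$. By (1), every odd $S\subseteq W\setminus\{u,v\}$ satisfies
$$\tilde F(Su)F'(Sv)=\pm e^{\Xi(S)}F'(Su)\tilde F(Sv),\tag{7}$$
where the sign does not depend on $S$ and
$$\Xi(S)=\sum_{e\in\mathrm{path}_T(u,v)}\ell_e\chi_{A_e}(S)-\sum_{e\in\mathrm{path}_{T'}(u,v)}\ell_e\chi_{A_e}(S).$$
We never divide by a noise moment, since these may vanish.

Call a subset of $W\setminus\{u,v\}$ *concentrated* in a tree if all its nodes have the same projection on the $u$–$v$ path.

*Claim 1. Let $L,R$ be disjoint $k$-sets, each concentrated in both trees. The signed distances from the projection of $L$ to that of $R$, measured from $u$ toward $v$, differ between the trees by less than $f/2$.*

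For odd $S\subseteq L\cup R$ we have $\chi_R(S)=-\chi_L(S)$. Hence $\Xi(S)$ is a constant plus $\delta\chi_L(S)$, where $\delta$ is the difference of the signed distances. Apply Lemma 3 to (7). Both noise products have value at least $\theta^2$ at $\emptyset$, and the claim follows.

*Claim 2. If $U$ is concentrated in one tree, it becomes concentrated in the other after at most $2(k+k_0)$ nodes are removed.*

We may assume that $|U|>2(k+k_0)$. Order $U$ by projection in the other tree. Divide it into consecutive blocks $L,C_1,U_0,C_2,R$, with $|L|=|R|=k$ and $|C_1|=|C_2|=k_0$. Suppose that $U_0$ is not concentrated. Then some path edge $e_0$ separates $L\cup C_1$ from $C_2\cup R$.

By (6), there are odd sets $S_j\subseteq C_j$ with
$$|F(S_ju)F(S_jv)F'(S_ju)F'(S_jv)|\ge\eta,\qquad j=1,2.$$
For even $S\subseteq L\cup R$, cross-multiply the instances of (7) at $S\cup S_1$ and $S\cup S_2$. This gives
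$$\tilde H_1(S)=e^{\Xi(S\cup S_1)-\Xi(S\cup S_2)}\tilde H_2(S).$$
Each $\tilde H_j$ has two factors $\tilde F$ and two factors $F'$. It is therefore within $3\xi$ of a noise product $H_j$, and $|H_j(\emptyset)|\ge\eta^2$.

The tree in which $U$ is concentrated contributes nothing to the exponent. An edge of the other tree contributes only if $\chi_{A_e}(S_1)\ne\chi_{A_e}(S_2)$. Since $A_e\cap U$ is an initial segment of the order, this forces
$$\chi_{A_e}(S_1)=-1,\qquad\chi_{A_e}(S_2)=1,\qquad A_e\cap(L\cup R)=L.$$
All contributions therefore have the same sign, and $e_0$ contributes. The exponent is $\delta\chi_L(S)$ with $|\delta|\ge2f$. This contradicts Lemma 3 and proves the claim.

*Locating the edge.* Take $(u,v)=(a,b)$, and let $\ell$ be the length of $ab$. The sets $A\setminus\{a\}$ and $B\setminus\{b\}$ are concentrated in $T$. Claim 2 gives subsets $A_0,B_0$, each of size at least $3k+2k_0$, that project in $T'$ to single vertices $x$ and $y$. By Claim 1, the signed distance from $x$ to $y$ lies in $(\ell-f/2,\ell+f/2)$. In particular it is positive. Let $e'$ be the first edge on the path from $x$ to $y$.

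*Placing every node.* Suppose that some $c\in A$ lies on the $y$-side of $e'$, and take $(u,v)=(c,b)$. The $T'$-path from $c$ to $b$ stays on that side, so $A_0$ is concentrated in $T'$. The set $B_0$ is concentrated in $T$. Claim 2 therefore gives $k$-sets $L\subseteq A_0$ and $R\subseteq B_0$ that are concentrated in both trees.

In $T$, the signed distance between their projections is at least $\ell$. In $T'$, it is at most the total length of the edges separating $L\cup\{c\}$ from $R\cup\{b\}$. Each such edge lies beyond $e'$, so it also separates $L\cup\{a\}$ from $R\cup\{b\}$. It thus lies between $x$ and $y$ and differs from $e'$. The total length is less than $\ell+f/2-f$, which contradicts Claim 1.

Hence all of $A$ lies on the $x$-side of $e'$. By symmetry, all of $B$ lies on the $y$-side of the last edge from $x$ to $y$, and so on the $y$-side of $e'$. ∎

### D.3. Proximity Graphs

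Under P3, even adjacent nodes may have uncorrelated observations. We therefore use higher moments to detect proximity. Put $k_1=\lceil2(k_0+2)/\theta^2\rceil$.

**Lemma 5.** *Let $0<x\le1$ and $y=\eta\rho_{\min}^{k_1}x/2$. Given all moments of order at most $k_0+1$ to within $y/2$, one can construct in time $d^{O(1)}$ a graph that contains every pair with $|\rho_{ij}|\ge x$, and only pairs with $|\rho_{ij}|\ge(y/2)^4$.*

*Proof.* If $d<k_1$, use the complete graph. Otherwise, call $S$ *visible* if $|\hat m(S)|\ge y$. An *anchor* is a set $U$ of $k_0+1$ nodes, each of which forms a visible pair with one common node $o$. Join $i$ and $j$ if there is an anchor $U$ such that, for each $z\in\{i,j\}$, some odd $S\subseteq U\setminus\{z\}$ has $Sz$ visible.

If $Sz$ is visible, then $|\varphi_T(Sz)|\ge y/2$. The edges occurring in (1) form a subgraph whose odd-degree vertices are exactly $Sz$. This subgraph contains a path from $z$ to some $v\in S$, so $|\rho_{zv}|\ge y/2$. Passing through $o$ shows that joined pairs have $|\rho_{ij}|\ge(y/2)^4$.

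Conversely, suppose $|\rho_{ij}|\ge x$. Take a connected set $V\ni i$ of $k_1$ nodes. Since $\mathbb E(\sum_{v\in V}N_v)^2\ge\theta^2k_1^2$, some $o\in V$ has $\mathbb EN_oN_v\ge\theta^2/2$ for at least $\theta^2k_1/2$ nodes $v\in V$. Let $U$ consist of $k_0+1$ of these nodes other than $o$. For $z\in\{i,j\}$, (6) gives an odd $S\subseteq U\setminus\{z\}$ with $|F(Sz)|\ge\eta$. All the sets required by the rule have $|m|\ge\eta\rho_{\min}^{k_1}x=2y$, and so they are visible. ∎

Apply Lemma 5 with $x=\rho_{\min}$ to obtain $G_0$ and $\gamma$. Apply it again with $x=\gamma^2$ to obtain $G_1$ and $\gamma'$. This gives R1, with $\gamma'\ge(\rho_{\min}/2)^{O(1)}$.

### D.4. The Quartet Test

Put $\pi_0=\rho_{\min}^{2s}\gamma'^2$ and $M=2s+2\log(1/\gamma')/f$. Let $\varepsilon$ be the smallest of $\xi\pi_0/6$ and the two accuracies needed for $G_0$ and $G_1$. Assume that all moments of order at most $2s+2$ are accurate to $\varepsilon$.

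Accept $aa'|bb'$ if there exist:

1. disjoint sets $A\supseteq\{a,a'\}$ and $B\supseteq\{b,b'\}$, each of size $s$ or $s+1$;
2. a tree $\hat T$ on at most $M$ vertices, including $A\cup B$, in which $ab$ is an edge separating $A$ from $B$;
3. edge correlations on $\hat T$, taken from a grid of mesh $\varepsilon/M$ in the range allowed by P2, whose product has magnitude at least $\pi_0/2$;
4. a P3 law on $A\cup B$ whose moments $\hat F$ satisfy $|\varphi_{\hat T}\hat F-\hat m|\le2\varepsilon$ on all even subsets.

For each choice of $A$ and $B$, this is a bounded number of linear programs of bounded size.

If the test accepts, then $|\hat F-m/\varphi_{\hat T}|\le6\varepsilon/\pi_0\le\xi$. Apply Lemma 4 with $\hat T$ as the first tree and the true tree as the second. It gives an edge of the true tree that separates $A$ from $B$.

Conversely, consider a quartet that R2 requires us to accept. Choose connected $s$-sets containing $a$ and $b$ on the two sides, and add $a'$ and $b'$ to them. These nodes span a subtree with at most $M$ vertices, whose edge correlations have product at least $\pi_0$ in magnitude. Rounding to the grid changes each product of edge correlations by at most $\varepsilon$. The rounded subtree and the true average noise law satisfy conditions 1–4. This proves R2.

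Finally, $s=O(1+J)$ and $\varepsilon\ge(\rho_{\min}/2)^{O(1+J)}$. All searches range over $d^{O(s)}$ node sets. Equation (2) and Proposition 2 complete the proof. ∎

## Appendix E. Proofs of Theorems 3 and 4

Under P3′, the function $S\mapsto F(S\cup Q)$ belongs to $\mathcal C(\theta)$ on sets avoiding $Q$. Also, $\mathcal C(x)\,\mathcal C(y)\subseteq\mathcal C(xy)$ under pointwise multiplication. Thus
$$H_\pm(S):=\prod_{Q\in\mathcal Q_\pm}F(S\cup Q)$$
belongs to $\mathcal C(\theta^4)$.

The eight sets in $\mathcal Q_+\cup\mathcal Q_-$ form a group under symmetric difference. The character $\chi_{\{a,a'\}}$ equals $\pm1$ on $\mathcal Q_\pm$. It agrees with $\chi_{A_e}$ on this group exactly when $e$ separates $\{a,a'\}$ from $\{b,b'\}$. Equation (1) and orthogonality of characters give
$$\Gamma(S)=\frac{H_+(S)}{H_-(S)}\exp\Big(4\sum_{e\text{ separating }aa'\text{ from }bb'}\ell_e\chi_{A_e}(S)\Big).\tag{8}$$

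**Lemma 6.** *Let $L,R$ be disjoint $k$-sets, with $k\ge1$, and let $H_1,H_2\in\mathcal C(\theta^8)$. Suppose that, on even $S\subseteq L\cup R$, we have $H_1\ge e^\delta H_2$ when $\chi_L=1$ and $H_1\le e^{-\delta}H_2$ when $\chi_L=-1$. Then $\delta\le4\operatorname{atanh}(\omega^k)$.*

*Proof.* For $H\in\mathcal C(\theta^8)$, let $\Sigma_\pm(H)$ be the sum of $\theta^{-4|S|}H(S)$ over the even sets with $\chi_L(S)=\pm1$.

First take $H(S)=\lambda_S$, and put $x_i=\theta^{-4}\lambda_i\in[\theta^4,\theta^{-4}]$. Then $|1-x_i|\le\omega(1+x_i)$, and
$$\Sigma_\pm(H)=\frac14\prod_{U\in\{L,R\}}\Big(\prod_{i\in U}(1+x_i)\pm\prod_{i\in U}(1-x_i)\Big).$$
Hence $|\log(\Sigma_+/\Sigma_-)|\le4\operatorname{atanh}(\omega^k)$. This bound is preserved by nonnegative combinations, so it holds for $H_1$ and $H_2$. By hypothesis, their log-ratios differ by at least $2\delta$. ∎

**Proof of Theorem 3.** There is nothing to prove unless one of the trees, say $T$, has an edge $ab$ with split $A|A^c$, where $a\in A$. Choose $a',b'$ by applying Lemma 1 to $T'$. In each tree, the sum in (8) then consists of the edge with this split, if there is one. Equating the two expressions for $\Gamma$ gives
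$$H'_+H_-=e^{4(\ell_T(A)-\ell_{T'}(A))\chi_A}\,H_+H'_-.$$
Apply Lemma 6 to sets $L\subseteq A\setminus\{a,a'\}$ and $R\subseteq A^c\setminus\{b,b'\}$ of size $s-2$, exchanging the two products if necessary. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1(a). The upper bound under P3 is Lemma 4 with $W=[d]$. Under P3′, a split of size $s\ge3$ that is present in only one of the trees satisfies $e^{-2J}\le\tanh f\le\omega^{s-2}$. Since $\omega=e^{-2\operatorname{atanh}\theta^4}$, this gives $s\le J/\operatorname{atanh}\theta^4+2$. ∎

**Proof of Theorem 4.** By (2), we may assume that all moments of order at most $2k+4$ are accurate to $\varepsilon$. Since $\theta^{|S|}\le F(S)\le1$, requirement R1 holds with $\gamma=\gamma_0/4$ and $\gamma'=\gamma_1/4$.

When condition 1 of Algorithm 2 holds, each of the eight moments in $\hat\Gamma(S)$ satisfies $|\log(m/\hat m)|\le(1-\rho_{\max})/8\le f/8$. Therefore
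$$|\log\hat\Gamma(S)-\log\Gamma(S)|\le f.\tag{9}$$

Suppose the test accepts although no edge separates $aa'$ from $bb'$. By (8) and (9), the functions $H_+U_-$ and $H_-U_+$ satisfy the hypothesis of Lemma 6 with $\delta=2f$. This gives $e^{-2J}=\tanh(f/2)\le\omega^k$, contrary to the choice of $k$.

Now consider a quartet that R2 requires us to accept, with $s=k+2$. Take connected sets of $k+2$ nodes containing $a$ and $b$ on the two sides. Choose $L$ and $R$ inside them, avoiding the quartet. Every moment used by Algorithm 2 then has magnitude at least
$$\theta^{2k+4}\rho_{\min}^{2k+3}\gamma'^2=\gamma_2.$$
So $L,R$ are included in the search, and condition 1 holds. The sum in (8) is $\ell_{ab}\chi_L(S)$, with $\ell_{ab}\ge f$. By (9), the choice $U_\pm=H_\pm$ satisfies condition 2. Thus R2 holds, and Proposition 2 applies.

There are at most $d^{2k+4}$ choices of a quartet and sets $L,R$, which gives the general running time. All the nodes in one choice lie within a bounded number of edges of $a$. For bounded degree there are therefore only $O(d)$ choices, and $G_0$ has $O(d)$ edges. The cost is then dominated by the $O(nd^2)$ computation of the pairwise moments. ∎
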